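# CONTRASTIVE RISK BOUNDS FROM TWO SEPARATE ESTIMATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the main theorem of *Contrastive Learning from Crowds*, which bounds the risk of a soft-label linear classifier by a contrastive risk at temperature $\tau$. Its proof takes thirteen steps and imports a log-sum-exp lemma. We give a self-contained proof in two short displays, one per risk, which also improves the factor $\cosh^2(1/\tau)$ to the optimal $e^{1/\tau}$. This establishes the theorem for all $\tau\le\tau_*\approx0.8205$. The original statement places no restriction on $\tau$, and in that form it is false: we give a counterexample for every $\tau>\tau_*$. The short proof therefore covers every temperature at which the theorem is true. A supplementary argument shows that the bound with $e^{1/\tau}$ holds at all temperatures.

## 1 INTRODUCTION

When several people label an instance, their votes form a distribution over the classes, called a soft label. Anonymous (2026) train an encoder to bring two instances together in proportion to the overlap of their soft labels, a method they name SDSL. A linear classifier is then placed on the embeddings. Their main theorem (Proposition 1 there) asserts that the risks of the two stages satisfy

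$$R_{\rm lin}(f)\le R_{\rm SDSL}(f)+\log\frac{K^2\cosh^2(1/\tau)\max_kP(Y=k)}{B-1},\tag{1}$$

where $K$ is the number of classes and $B$ is the batch size.

Their argument transforms one risk into the other, which requires turning a sum over the batch into a sum over the classes. This is delicate with soft labels, because a batch member has no single class. We observe that the conversion is unnecessary. Each risk can be compared directly with the squared norm of the average embedding, and this number then cancels.

The paper contributes the following.

- We prove equation 1, with a better constant, for all $\tau\le\tau_*\approx0.8205$. The proof needs only Jensen's inequality, a quadratic bound on the exponential and $\log t\le t-1$.
- We show that the new constant is optimal and that equation 1 fails for every $\tau>\tau_*$. No proof can cover more temperatures.
- The original proof divides the classifier's logits by $\tau$, while the original statement does not. We show that the same threshold applies to both readings, and give corrected bounds for all $\tau$.

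## 2 RELATED WORK

**Contrastive and downstream risks.** Arora et al. (2019) use Jensen's inequality to control the loss of the class-mean classifier by a contrastive loss. Bao et al. (2022, Theorem 1) obtain the constant in equation 1 for hard labels, with the positive drawn from the anchor's class. They apply two-sided bounds on $\mathrm{LSE}(u)+\mathrm{LSE}(-u)$, where LSE is the log-sum-exp function. Van Elst & Ghoshdastidar (2024) extend that argument to batches, augmentation and temperature. Wang et al. (2022) instead approximate the batch average by an expectation, at the price of a sampling error. These results concern a designated positive pair, and do not cover the weights in SDSL.

**Weighted contrastive losses.** Kim et al. (2022) write a contrastive loss for soft labels as a cross-entropy between label similarities and embedding similarities. Vock et al. (2026) give an entropic lower bound for weighted losses and describe their minimizers. Our split of the loss into an alignment term and a log-sum-exp term follows Wang & Isola (2020).

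The closest work is Bao et al. (2022), whose argument Anonymous (2026) adapt. That adaptation is the only earlier argument for equation 1 that we know of. Unlike it, our main proof uses neither side of the log-sum-exp lemma and never conditions on the labels in the batch. Its scalar estimates are classical, and the quadratic bound on the exponential is the one familiar from Bernstein-type inequalities.

## 3 METHODOLOGY

We first fix the notation, then state the bound and explain why its proof is short.

### 3.1 PRELIMINARIES

Let $(x,\tilde s)$ be a random instance with its soft label, a probability vector over $[K]=\{1,\dots,K\}$. A batch consists of this anchor and $B-1\ge1$ independent copies $(x_b,\tilde s_b)$. The encoder $f$ outputs unit vectors, and we write $z=f(x)$ and $z_b=f(x_b)$. Define

$$\pi_k=\mathbb E\,\tilde s[k],\qquad \mu_k=\frac{\mathbb E\big[\tilde s[k]\,z\big]}{\pi_k},\qquad m=\mathbb E z .$$

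The class means $\mu_k$ are the rows of the linear classifier, and we take $\pi_k>0$ so that they are defined. Being averages of unit vectors, they satisfy $\|\mu_k\|\le1$. In the annotation model of Anonymous (2026, equations 35–39), $\pi_k=P(Y=k)$. We put $\pi_{\max}=\max_k\pi_k$.

The target weights $\alpha[b]$ are proportional to the overlaps $1-\frac12\|\tilde s-\tilde s_b\|_1$ and sum to one. The source leaves $\alpha$ undefined when all overlaps vanish, and we allow any probability vector in that case. The two risks are

$$R_{\rm lin}=-\mathbb E\sum_{k=1}^K\tilde s[k]\log\frac{e^{\langle\mu_k,z\rangle}}{\sum_{k'}e^{\langle\mu_{k'},z\rangle}},\qquad
R_{\rm SDSL}=-\mathbb E\sum_{b=1}^{B-1}\alpha[b]\log\frac{e^{\langle z,z_b\rangle/\tau}}{\sum_{b'}e^{\langle z,z_{b'}\rangle/\tau}}.$$

Their numerators give rise to the alignment terms

$$Q=\mathbb E\sum_k\tilde s[k]\langle\mu_k,z\rangle=\sum_k\pi_k\|\mu_k\|^2,\qquad A=\mathbb E\sum_b\alpha[b]\langle z,z_b\rangle\le1.$$

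Finally, let

$$\Delta(c)=\log\frac{c\,K^2\pi_{\max}}{B-1},$$

so that equation 1 reads $R_{\rm lin}\le R_{\rm SDSL}+\Delta(\cosh^2(1/\tau))$.

### 3.2 BOUNDING THE RISKS SEPARATELY

Let $T\approx1.8393$ be the unique real root of $t^3=t^2+t+1$, and let $\tau_*=1/(2\log T)\approx0.8205$. The main result follows; all proofs of propositions are in Appendix A.2.

**Proposition 1.** *For every distribution of $(x,\tilde s)$, every encoder, every $B\ge2$ and every $0<\tau\le1$,*

$$R_{\rm lin}\le R_{\rm SDSL}+\Delta(e^{1/\tau}).\tag{2}$$

*In particular, equation 1 holds for all $\tau\le\tau_*$.*

The proof consists of the two estimates

$$R_{\rm SDSL}\ge\log(B-1)-1/\tau+\|m\|^2,\qquad R_{\rm lin}\le\log(K^2\pi_{\max})+\|m\|^2.$$

The first involves no classes and the second involves no batch. The range $\tau\le\tau_*$ includes the values $0.01$ and $0.1$ used for the accuracy results of Anonymous (2026). At $\tau=0.01$, the temperature term in the bound drops from about $198.6$ to $100$.

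The proof uses nothing about $\alpha$ except that it is a probability vector. The inequality thus holds even for targets unrelated to the labels, and does not by itself show that optimizing SDSL helps the classifier.

## 4 COUNTEREXAMPLES

We begin with a small example that locates the gap in the original proof, and then determine the exact range of temperatures.

### 4.1 TWO CLASSES

Take $K=2$ and $B=3$. Let $\tilde s=(x,1-x)$, where $x$ equals $\frac14,\frac12,\frac34$ with probabilities $\frac14,\frac12,\frac14$. For a unit vector $v$, set $f(\frac12)=v$ and $f(\frac14)=f(\frac34)=-v$. The classes are balanced and $\mu_1=\mu_2=0$, so $Q=0$ and $R_{\rm lin}=\log2$.

With probability $\frac12$ we have $z_1=z_2$. The contrastive loss is then $\log2$, and the alignment $\sum_b\alpha[b]\langle z,z_b\rangle$ has conditional mean zero.

Otherwise the two non-anchors are $\frac12$ and some $x'\ne\frac12$, and the softmax denominator is $2\cosh(1/\tau)$. If the anchor is $1-x'$, which has probability $\frac14$, the alignment is $-\frac15$. For the other anchors it is $\frac17$. Hence

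$$A=\tfrac12\left(\tfrac34\cdot\tfrac17-\tfrac14\cdot\tfrac15\right)=\tfrac1{35},\qquad R_{\rm SDSL}=\log2+\tfrac12\log\cosh(1/\tau)-\tfrac1{35\tau}.$$

Equation 1 would require $\frac1{35\tau}\le\frac52\log\cosh(1/\tau)\le\frac5{4\tau^2}$, which fails for $\tau\ge44$. Steps (xii) and (xiii) of the original proof replace $A$ by $Q$, and here $A>Q$.

### 4.2 THE EXACT THRESHOLD

With many classes, $A$ can approach $1$ while $Q$ approaches $0$. The idea is to let a single dissenting vote decide the contrastive targets while leaving almost all class means at zero.

**Proposition 2.** *For every $\tau>0$ and $0<c<e^{1/\tau}$, there are a finitely supported distribution with balanced classes and vote histograms as soft labels, an encoder and a batch size such that*

$$R_{\rm lin}>R_{\rm SDSL}+\Delta(c).$$

*This remains true if the classifier's logits are multiplied by any fixed $\gamma>0$. In particular, equation 1 is false for every $\tau>\tau_*$.*

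At $\tau=1$, where Anonymous (2026) plot their bound, the term $2\log\cosh1\approx0.868$ must therefore be raised to $1$.

**Limitations.** Our optimality claim concerns constants that are uniform in $K$, $B$, the embedding dimension and the data. On a particular dataset, equation 1 may well hold above $\tau_*$. Like the original proof, ours needs the weights to sum to one, so it does not cover a variant that assigns zero loss to anchors with no overlap.

## 5 CONCLUSION

The risk bound for SDSL follows from one elementary estimate for each risk. This proves the bound at every temperature where it is true, and replaces its temperature factor by the best possible one. A guarantee that reflects the benefit of soft labels will have to use more about the targets than their normalization.

## AI USE STATEMENT

This paper was produced by an AI system. The proofs have not been machine-checked.

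## A APPENDIX

### A.1 OTHER TEMPERATURES AND TEMPERED LOGITS

The results here are supplementary, and Proposition 1 does not depend on them. Let $R^\tau_{\rm lin}$ be the linear risk with logits $\langle\mu_k,z\rangle/\tau$, the form that appears in the original proof.

**Proposition 3.** *In the setting of Section 3.1:*

*(a) $R_{\rm lin}\le\log(K^2\pi_{\max})$, and equation 2 holds for every $\tau>0$.*

*(b) For $\tau\le\tau_*$, we have $R^\tau_{\rm lin}\le R_{\rm SDSL}+\Delta(\cosh^2(1/\tau))$.*

*(c) For every $\tau>0$, we have $R^\tau_{\rm lin}\le R_{\rm SDSL}+\Delta(\cosh^2(1/\tau))+(A-Q)/\tau$.*

**Remark.** *By Proposition 2 with $\gamma=1/\tau$, the range in (b) is exact. Part (c) recovers the conclusion of the original proof at all temperatures whenever its implicit identity $A=Q$ holds.*

### A.2 PROOFS

**Proof of Proposition 1.** Jensen's inequality gives $\log\frac1n\sum_{b=1}^ne^{u_b}\ge\frac1n\sum_{b=1}^nu_b$, and independence gives $\mathbb E\langle z,z_b\rangle=\|m\|^2$. Since $A\le1$ and $\tau\le1$,

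$$\begin{aligned}
R_{\rm SDSL}=\mathbb E\log\sum_be^{\langle z,z_b\rangle/\tau}-\frac A\tau
&\ge\log(B-1)+\frac{\|m\|^2-A}\tau\\
&\ge\log(B-1)+\|m\|^2-\frac1\tau.
\end{aligned}\tag{3}$$

For the linear risk, put $\rho=K\pi_{\max}\ge1$. Then

$$\begin{aligned}
R_{\rm lin}-\log K&=\mathbb E\log\Big(\frac1K\sum_ke^{\langle\mu_k,z\rangle}\Big)-\sum_k\pi_k\|\mu_k\|^2\\
&\overset{\rm(i)}\le\frac1K\sum_k\Big(\langle\mu_k,m\rangle+\frac34\|\mu_k\|^2\Big)-\sum_k\pi_k\|\mu_k\|^2\\
&\overset{\rm(ii)}\le\|m\|^2+\sum_k\Big(\frac1K-\pi_k\Big)\|\mu_k\|^2\\
&\overset{\rm(iii)}\le\|m\|^2+\sum_k\Big(\frac1K-\frac{\pi_k}\rho\Big)\;\overset{\rm(iv)}\le\;\|m\|^2+\log\rho,
\end{aligned}\tag{4}$$

for the following reasons:

(i): $\log t\le t-1$, and $e^u\le1+u+\frac34u^2$ for $|u|\le1$ because $\sum_{j\ge2}1/j!=e-2<\frac34$;

(ii): $\langle\mu_k,m\rangle\le\|m\|^2+\frac14\|\mu_k\|^2$, which is $\|m-\mu_k/2\|^2\ge0$;

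(iii): $\|\mu_k\|^2\le1$, and each new coefficient is nonnegative and at least the old one;

(iv): the sum equals $1-1/\rho\le\log\rho$.

Subtracting equation 3 from equation 4 gives equation 2. To compare the constants, put $t=e^{1/(2\tau)}>1$. Then $\cosh(1/\tau)-t=(t-1)(t^3-t^2-t-1)/(2t^2)$, so $e^{1/\tau}\le\cosh^2(1/\tau)$ exactly when $\tau\le\tau_*$. □

**Proof of Proposition 2.** Write $\beta=1/\tau$. Let $G$ be a large even integer, and set

$$K=G^3+G,\qquad B=G^2+1,\qquad\varepsilon=G/K=1/(G^2+1).$$

Let $v_1,\dots,v_G$ be the standard basis vectors of $\mathbb R^{G/2}$ and their negatives. Draw $x=(g,j)$ uniformly from $[G]\times\{G+1,\dots,K\}$, and set $f(x)=v_g$. The instance receives one vote for class $g$ and $G^2$ votes for class $j$, so $\tilde s[g]=\varepsilon$ and $\tilde s[j]=1-\varepsilon$. Let $Y$ given $x$ have distribution $\tilde s$. Every class then has probability $1/K$.

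*Bounding the linear risk.* We have $\mu_k=v_k$ for $k\le G$ and $\mu_k=0$ otherwise, so $Q=\varepsilon\le1/G$. The logits $\gamma\langle\mu_k,z\rangle$ sum to zero. By Jensen's inequality their log-sum-exp is at least $\log K$, so

$$R_{\rm lin}\ge\log K-\gamma/G.$$

*Bounding the contrastive risk.* The overlap of $(g,j)$ and $(g',j')$ is $\varepsilon\mathbb 1[g=g']+(1-\varepsilon)\mathbb 1[j=j']$. Call a batch good if some non-anchor shares the anchor's $g$ and none shares its $j$. A batch fails to be good with probability at most

$$(1-1/G)^{G^2}+G^2/G^3\le e^{-G}+1/G\le2/G.$$

In a good batch, $\alpha$ is supported on members with $z_b=z$, so the alignment is $1$. In any batch it is at least $-1$. Thus $A\ge1-4/G$.

Also, $\mathbb Ee^{\beta\langle z,z_b\rangle}=1+2(\cosh\beta-1)/G\le1+e^\beta/G$. Concavity of the logarithm now gives

$$R_{\rm SDSL}\le\log(B-1)+e^\beta/G-\beta(1-4/G).$$

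Since $K^2\pi_{\max}=K$, the two bounds combine to

$$R_{\rm lin}-R_{\rm SDSL}\ge\Delta(e^\beta)-\frac{e^\beta+4\beta+\gamma}G,$$

which exceeds $\Delta(c)$ for large $G$. For $\tau>\tau_*$ we may take $c=\cosh^2\beta$. □

**Proof of Proposition 3.** Write $\beta=1/\tau$ and $\rho=K\pi_{\max}$. The first inequality in equation 3 holds for every $\tau>0$.

For a vector $v\ne0$, let $t=\|v\|$ and $a=\langle v,m\rangle/t$. Then

$$\mathbb Ee^{\langle v,z\rangle}\le\cosh t+a\sinh t\le\cosh(t+a)\le\cosh\|v+m\|.\tag{5}$$

The first step bounds the exponential by its chord on $[-t,t]$, as in Hoeffding (1963). The second is the tangent bound for the convex function $\cosh$. The third uses $t+a=\langle v/t,v+m\rangle$. The inequality between the outer terms is trivial for $v=0$.

*Part (a).* Put $v_k=\mu_k-m$ and $h_k=\mathbb Ee^{\langle v_k,z\rangle}$. Equation 5 gives $h_k\le\cosh1<2$. For $v=v_k\neq0$ we have $t+a\le\|\mu_k\|\le1$, so it also gives

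$$h_k\le at+\cosh t+(1-t)(\sinh t-t)=1+at+t^2+\big(e^t-1-t-t\sinh t\big).$$

The last bracket is nonpositive, since $e^t-1-t\le2(\cosh t-1)\le t\sinh t$. Hence $h_k\le1+\langle v_k,m\rangle+\|v_k\|^2$, and this also holds when $v_k=0$.

Now $\sum_k\pi_kv_k=0$, so $\sum_k\pi_kh_k\le1+V$, where $V=\sum_k\pi_k\|v_k\|^2=Q-\|m\|^2\ge0$. With $\bar h=\frac1K\sum_kh_k$, it follows that

$$\rho(2-\bar h)\ge\sum_k\pi_k(2-h_k)\ge1-V.$$

Therefore

$$R_{\rm lin}-\log K=\mathbb E\log\Big(\frac1K\sum_ke^{\langle v_k,z\rangle}\Big)-V\le\bar h-1-V\le(1-V)\Big(1-\frac1\rho\Big)\le\log\rho.$$

Equation 2 follows because $R_{\rm SDSL}\ge\log(B-1)-\beta$.

*Part (b).* Let $M=\max\{1,\frac12\cosh\beta\}$. For $q\in[0,1]$,

$$\cosh(\beta\sqrt q)\le1+(\cosh\beta-1)q\le M(1+q).$$

The first inequality follows from the power series, and the second from checking $q=0$ and $q=1$. Using Jensen's inequality, equation 5 with $v=\beta\mu_k-m$, and $\beta\ge1$, we get

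$$\begin{aligned}
R^\tau_{\rm lin}&\le\|m\|^2+\log\sum_k\cosh(\beta\|\mu_k\|)-\beta Q\\
&\le\|m\|^2+\log(KM)+\sum_k\Big(\frac1K-\pi_k\Big)\|\mu_k\|^2.
\end{aligned}$$

Steps (iii) and (iv) bound the last sum by $\log\rho$. Equation 3 then yields $R^\tau_{\rm lin}\le R_{\rm SDSL}+\Delta(Me^\beta)$. For $\tau\le\tau_*$, both $e^\beta$ and $\frac12e^\beta\cosh\beta$ are at most $\cosh^2\beta$.

*Part (c).* Put $u_k=\beta\langle\mu_k,z\rangle\in[-\beta,\beta]$. The AM–GM inequality and Jensen's inequality give, respectively,

$$\sum_ke^{u_k}\sum_ke^{-u_k}\le\Big(\sum_k\cosh u_k\Big)^2\le K^2\cosh^2\beta,$$

$$\pi_{\max}\sum_ke^{-u_k}\ge\sum_k\pi_ke^{-u_k}\ge e^{-\beta\langle m,z\rangle}.$$

The first line reproves the upper half of the lemma of Bao et al. (2022), a case of Kantorovich's inequality. Dividing and taking expected logarithms gives

$$R^\tau_{\rm lin}\le\log(K^2\pi_{\max}\cosh^2\beta)+\beta(\|m\|^2-Q).$$

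Subtracting the first inequality in equation 3 completes the proof. □

### A.3 DETAILS OF THE COUNTEREXAMPLES

The construction in Proposition 2 has deterministic annotators and occasional batches with no overlap. Neither feature is essential. Fix $G$ so that the violation is strict.

- **Random annotators.** Draw $R$ independent votes from $P(Y\mid x)$. The class probabilities, class means and linear risk are unchanged. A good batch still has alignment $1$ unless some member receives no vote for its own $g$. This has probability at most $B(1-\varepsilon)^R$, so the violation persists for large $R$.
- **Positive overlaps.** Replace $\tilde s$ by $(1-\eta)\tilde s+\eta\mathbf 1/K$ for a small rational $\eta>0$. All overlaps become positive and the classes stay balanced. As $\eta\to0$, both risks converge to those of the original construction with $\alpha$ uniform on batches with no overlap. The violation thus persists for small $\eta$.
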